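\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dz}{\mathrm{Dim}_\zeta}

\title{\bf Zeta-Dimension of Sums of Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonempty set $A$ of positive integers has {\em zeta-dimension} $\alpha=\Dz(A)$, the infimum of the $s\geq0$ for which $\sum_{n\in A}n^{-s}$ converges. The theorem of Doty, Gu, Lutz, Mayordomo, and Moser on pointwise sums and products implies that the set $A*A+A=\{ab+c\mid a,b,c\in A\}$ satisfies
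\[\alpha\leq\Dz(A*A+A)\leq\alpha+\min\{\alpha,1-\alpha\}.\]
We improve the lower bound to
\[\Dz(A*A+A)\geq\alpha+c_0\min\{\alpha,1-\alpha\},\]
where $c_0>0$ is an absolute constant. For every $\alpha$ this is optimal apart from the value of $c_0$, which cannot exceed $1/2$. For $\alpha\geq7/8$ we find the exact bound: the possible values of $\Dz(A*A+A)$ form the interval $[\frac{1+\alpha}{2},1]$. We also determine which circuits of sum and product gates raise the zeta-dimension of every set with $0<\alpha<1$.
\end{abstract}

\section{Introduction}\label{sec:1}

A set of numbers that is neither very small nor very large can rarely be close to invariant under both addition and multiplication. For finite sets of integers, with size measured by cardinality, this principle goes back to Erd\H{o}s and Szemer\'edi \cite{ES}. For sets of reals, with size measured by Hausdorff dimension, it goes back to the ring problem of Erd\H{o}s and Volkmann \cite{EV}, which Edgar and Miller \cite{EM} and Bourgain \cite{B03} solved for Borel sets.

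Infinite sets of integers have their own measure of fractal size, the {\em zeta-dimension}, also known as upper mass dimension. Doty, Gu, Lutz, Mayordomo, and Moser \cite{DGLMM} developed its theory and described how it responds to one arithmetic operation. By their Theorem 5.6, the zeta-dimension of a pointwise sum or product is at least the larger of the zeta-dimensions of the operands. For products equality always holds, and for sums it can hold. The principle above therefore fails for zeta-dimension in its usual form, since $A$, $A+A$, and $A*A$ can share any dimension in $[0,1]$.

We show that the principle returns as soon as a sum is applied to a product. For every nonempty $A\subseteq\Z^+$, with $\alpha=\Dz(A)$, we prove that
\begin{equation}\label{eq:main}
\Dz(A*A+A)\geq\alpha+c_0\min\{\alpha,1-\alpha\},
\end{equation}
where $c_0>0$ is absolute. When $\alpha\geq7/8$ we prove \eqref{eq:main} with $c_0=1/2$, and this is best possible. We do not determine the best constant for smaller $\alpha$.

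Earlier theorems that force the dimension of a sumset of integers to grow either assume invariance properties of the summands \cite{GMR} or dilate one summand by a typical real number \cite{LM,Gl}. Bourgain's sum-product theorems in $\R$ and in $\Z/q\Z$ \cite{B03,B08} assume that the set is not concentrated in short intervals or in few residue classes. Zeta-dimension gives no information of these kinds, and \eqref{eq:main} needs none.

Section \ref{sec:2} recalls the theorem of \cite{DGLMM} and the known cardinality bound for $A*A+A$. Section \ref{sec:3} presents \eqref{eq:main}, in a form that applies to three sets attaining a common dimension at common scales, together with a finite version. Section \ref{sec:4} gives the exact bound for $\alpha\geq7/8$ and the constructions showing tightness. Section \ref{sec:5} applies these results to circuits. The proofs are in the appendices.

All logarithms are to base $2$, and $e(t)=e^{2\pi it}$.

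\section{Zeta-Dimension of Sums and Products}\label{sec:2}

For $A\subseteq\Z^+$, put $\zeta_A(s)=\sum_{n\in A}n^{-s}$ and $\Dz(A)=\inf\{s\geq0\mid\zeta_A(s)<\infty\}$. We write $A_I=A\cap I$ when $I$ is an interval. For infinite $A$, Cahen's formula \cite{Ca,DGLMM} gives
\begin{equation}\label{eq:cahen}
\Dz(A)=\limsup_{N\to\infty}\frac{\log|A_{[1,N]}|}{\log N}
=\limsup_{k\to\infty}\frac{\log|A_{[2^k,2^{k+1})}|}{k}.
\end{equation}
The sets $A+B$, $A-B$, and $A*B$ consist of all sums, differences, and products of an element of $A$ and an element of $B$. The notation $\lambda A$ always means the dilate $\{\lambda a\mid a\in A\}$.

\begin{theorem}[Doty, Gu, Lutz, Mayordomo, and Moser {\cite[Theorem 5.6]{DGLMM}}]\label{th:old}
For nonempty $A,B\subseteq\Z^+$,
\[\Dz(A*B)=\max\{\Dz(A),\Dz(B)\}\leq\Dz(A+B)\leq\Dz(A)+\Dz(B).\]
Every triple in $[0,1]^3$ that these inequalities allow occurs as $(\Dz(A),\Dz(B),\Dz(A+B))$.
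\end{theorem}

The equality for products is due to Staiger \cite{St}. If $A$ is nonempty and $\Dz(A)=\alpha$, then Theorem \ref{th:old} gives
\begin{equation}\label{eq:old}
\alpha\leq\Dz(A*A+A)\leq\alpha+\min\{\alpha,1-\alpha\}.
\end{equation}
The next example shows two situations in which there is no growth.

\begin{example}[sparse intervals]\label{ex:int}
Let $\alpha\in[0,1]$, $N_1=4$, $N_{i+1}=2^{N_i}$, and
\[I_i=\{N_i,\dots,N_i+\lfloor N_i^\alpha\rfloor\}.\]
A union of infinitely many $I_i$ has zeta-dimension $\alpha$, and all elements of the intervals preceding $I_i$ are $N_i^{o(1)}$.

Let $A=\bigcup_iI_i$ and fix $k$. The sums of $k$ elements of $A$ whose largest term lies in $I_i$ are at least $N_i$, and they lie in $k$ intervals of length $N_i^{\alpha+o(1)}$. Hence every iterated sumset $A+\dots+A$ has zeta-dimension $\alpha$.

Now let $A$, $B$, and $C$ be the unions of the $I_i$ with $i\equiv0,1,2\pmod 3$, respectively. There are at most $N_i^{\alpha+o(1)}$ triples in $A\times B\times C$ whose largest entry lies in $I_i$. Hence $\Dz(A*B+C)=\alpha$.
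\end{example}

For a finite nonempty set $A\subseteq\Z^+$, Shakan observed (see \cite{RRSS}) that the numbers $(\max A)b+c$, with $b,c\in A$, are distinct. Thus
\begin{equation}\label{eq:shakan}
|A*A+A|\geq|A|^2.
\end{equation}
This is sharp up to a constant factor. For real sets it is false \cite{RRSS}, even by a power of $|A|$ \cite{RSW}, as was shown following the disproof of the real sum-product conjecture \cite{BSSZ}.

If $A$ has $N^\alpha$ elements near $N$, then \eqref{eq:shakan} yields $N^{2\alpha}$ elements of $A*A+A$ near $N^2$. This only recovers the lower bound in \eqref{eq:old}. We will pass the quadratic bound by using the fact that $A$ is sparse.

\section{Zeta-Dimension and the Sum-Product Phenomenon}\label{sec:3}

By Example \ref{ex:int}, a growth theorem for three sets must relate the scales at which they are large.

\begin{definition}
Nonempty sets $A,B,C\subseteq\Z^+$ are {\em synchronized at dimension} $\alpha$ if all three have zeta-dimension $\alpha$ and there is a sequence of integers $M_i\to\infty$ such that
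\[\lim_{i\to\infty}\frac{\log|E_{[1,M_i]}|}{\log M_i}=\alpha\qquad\text{for each }E\in\{A,B,C\}.\]
\end{definition}

By \eqref{eq:cahen}, three copies of one nonempty set $A$ are synchronized. So are any three sets of the form $\lambda A+\mu$ with integers $\lambda\geq1$ and $\mu\geq0$. Three sets of zeta-dimension $\alpha$ are also synchronized whenever the first limit superior in \eqref{eq:cahen} is a limit for two of them.

\begin{theorem}[sum-product theorem for zeta-dimension]\label{th:main}
There is an absolute constant $c_0>0$ such that, if $A,B,C\subseteq\Z^+$ are synchronized at dimension $\alpha$, then
\[\Dz(A*B+C)\geq\alpha+c_0\min\{\alpha,1-\alpha\}.\]
In particular, \eqref{eq:main} holds for every nonempty $A\subseteq\Z^+$.
\end{theorem}

The idea of the proof is as follows. If there is little growth, then a finite piece of $A$ behaves like a ring modulo many of its own elements. The integers $1,2,3,\dots$ must then be quotients of differences of elements of the piece, up to the square root of its size. These quotients generate too many multipliers for so small a ring. The use of covering arguments for polynomial multipliers comes from Bourgain, Katz, and Tao \cite{BKT}. The step from $j$ to $j+1$ in a set of quotients comes from that paper and from Glibichuk and Konyagin \cite{GK}. Both papers work modulo a prime. Our moduli may factor arbitrarily, and we deal with zero divisors by letting the modulus vary.

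The same argument improves \eqref{eq:shakan} by a power when $A$ consists of $N^\alpha$ integers in $[N,2N)$ and $\alpha\in(0,1)$ is fixed.

\begin{theorem}\label{th:finite}
There is an absolute constant $c_1>0$ such that, for every $\epsilon>0$ and all sufficiently large $N$, every set $A$ of $n\geq1$ integers in $[N,2N)$ satisfies
\[|A*A+A|\geq N^{-\epsilon}n^2\min\{n,N/n\}^{c_1}.\]
\end{theorem}

\section{Zeta-Dimension Near $1$}\label{sec:4}

For dense sets a different method gives explicit exponents.

\begin{theorem}\label{th:dense}
For every $\epsilon>0$ and all sufficiently large $N$, every set $A$ of $n$ integers in $[N,2N)$ satisfies
\[|A*A+A|\geq N^{-\epsilon}\min\{Nn,\;n^3N^{-3/4}\}.\]
Consequently, if $A\subseteq\Z^+$ and $\Dz(A)=\alpha$, then
\[\Dz(A*A+A)\geq\min\left\{\frac{1+\alpha}{2},\;\frac{3\alpha}{2}-\frac38\right\}.\]
\end{theorem}

The last bound exceeds $\alpha$ when $3/4<\alpha<1$, and it equals $(1+\alpha)/2$ when $\alpha\geq7/8$. The proof counts integers that satisfy a multiplicative and an additive condition at once, in the manner of Elekes \cite{El} and of Garaev's Fourier argument in prime fields \cite{Ga}. It separates low and high frequencies, as Guth, Solomon, and Wang \cite{GSW} do. In our setting the low frequencies absorb any concentration of $A$ in intervals, and they produce the sharp term $Nn$.

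We next show that the upper half of the range \eqref{eq:old} is always attained.

\begin{theorem}\label{th:tight}
If $\alpha\in[0,1]$ and
\[\alpha+\tfrac12\min\{\alpha,1-\alpha\}\leq\gamma\leq\alpha+\min\{\alpha,1-\alpha\},\]
then there is a nonempty $A\subseteq\Z^+$ with $\Dz(A)=\alpha$ and $\Dz(A*A+A)=\gamma$.
\end{theorem}

Thus the gain in Theorem \ref{th:main} has the right order of magnitude, uniformly in $\alpha$. Theorems \ref{th:dense} and \ref{th:tight} together give a complete answer near $1$.

\begin{corollary}[exact range]\label{co:exact}
For every $\alpha\in[7/8,1]$,
\[\{\Dz(A*A+A)\mid A\subseteq\Z^+,\ \Dz(A)=\alpha\}=\left[\frac{1+\alpha}{2},\,1\right].\]
\end{corollary}

\begin{example}[multiplicative semigroups]
Let $A\subseteq\Z^+$ be nonempty and closed under multiplication, with $\Dz(A)=\alpha$. Then $A*A+A\subseteq A+A$. The bound $\Dz(A+A)\geq\alpha$ of Theorem \ref{th:old} therefore improves to $\alpha+c_0\min\{\alpha,1-\alpha\}$, and to $(1+\alpha)/2$ if $\alpha\geq7/8$.
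\end{example}

\section{Zeta-Dimension and Circuits}\label{sec:5}

In \cite{DGLMM}, Theorem \ref{th:old} is discussed in connection with the circuits of McKenzie and Wagner \cite{MW}, whose gates operate on sets of numbers. We consider circuits that use only the two arithmetic operations. A {\em sum-product circuit} $\Gamma$ is a finite circuit of binary $+$ and $*$ gates in which every gate has a path to the output. We write $\Gamma(A)$ for the output when every input carries the set $A$.

\begin{theorem}\label{th:circuit}
Let $\Gamma$ be a sum-product circuit.
\begin{enumerate}
\item If some $*$ gate of $\Gamma$ feeds a $+$ gate, then
\[\Dz(\Gamma(A))\geq\alpha+c_0\min\{\alpha,1-\alpha\}\]
for every nonempty $A\subseteq\Z^+$ with $\Dz(A)=\alpha$.
\item Otherwise, for every $\alpha\in[0,1]$ there is a set $A\subseteq\Z^+$ with $\Dz(\Gamma(A))=\Dz(A)=\alpha$.
\end{enumerate}
\end{theorem}

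We also obtain a counterpart of the ring theorem of \cite{EM,B03} for families of sets. It concerns the supremum of the dimensions in a family, and it does not restrict the dimension of an individual member.

\begin{corollary}\label{co:01}
If $\mathcal{C}$ is a nonempty family of subsets of $\Z^+$ that is closed under $+$ and $*$, then $\sup_{A\in\mathcal{C}}\Dz(A)$ is $0$ or $1$.
\end{corollary}

One question remains. Does \eqref{eq:main} hold with $c_0=1/2$ for all $\alpha$? This would follow from the estimate $|A*A+A|\geq N^{-o(1)}\min\{n^3,Nn\}$ for all sets of $n$ integers in $[N,2N)$. Theorem \ref{th:dense} establishes that estimate only for $n\geq N^{7/8}$.

\appendix

\section{Appendix -- Zeta-Dimension and the Sum-Product Phenomenon}

We use three standard facts about finite nonempty sets of integers \cite[Chapters 2 and 6]{TV}.
\begin{itemize}
\item {\em Pl\"unnecke--Ruzsa inequality.} If $|X+Z|\leq K|X|$, then the sum of $k$ copies of $Z$ and $l$ copies of $-Z$ has at most $K^{k+l}|X|$ elements.
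\item {\em Ruzsa's covering lemma.} If $|E+F|\leq K|F|$, then $E$ is covered by at most $K$ translates of $F-F$.
\item {\em Balog--Szemer\'edi--Gowers theorem.} If $K\geq2$ and $a-b=a'-b'$ has at least $|A|^3/K$ solutions in $A$, then some $A'\subseteq A$ has $|A'|\geq K^{-O(1)}|A|$ and $|A'+A'|\leq K^{O(1)}|A'|$, with absolute exponents.
\end{itemize}
The following lemma is an instance of Rankin's trick. Its case $t=|v|$ contains the usual divisor bound.

\begin{lemma}\label{lm:rankin}
For each $\eta>0$ there is a constant $C_\eta$ such that, for all integers $v\neq0$ and all $t\geq1$, at most $C_\eta(t|v|)^\eta$ positive integers up to $t$ are composed of primes dividing $v$.
\end{lemma}

\begin{proof}
The count is at most $t^\eta\prod_{p\mid v}(1-p^{-\eta})^{-1}$, and $(1-p^{-\eta})^{-1}\leq p^\eta$ for all but finitely many primes $p$.
\end{proof}

\begin{proposition}\label{pr:key}
There is an absolute constant $C_0$ such that the following holds for every $\epsilon>0$ and all $N\geq N_0(\epsilon)$. Let $K\geq N^\epsilon$, let $\lambda\leq K$ be a positive integer, and let $X,Y,Z$ be sets of $n\geq1$ integers each, all in $[N/K,N]$. If
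\[|X+Z|\leq Kn,\qquad|Y+Z|\leq Kn,\qquad|X*Y+\lambda Z|\leq Kn^2,\]
then $\min\{n,N/n\}\leq K^{C_0}$.
\end{proposition}

\begin{proof}
Put $Q=\min\{n,N/n\}\geq1$. We may assume that $2\leq K\leq N$ and $N\geq96$. By Lemma \ref{lm:rankin} we may also assume that, whenever $0<|v|\leq N^6$, at most $K$ positive integers up to $2N$ are composed of primes dividing $v$. In particular, a nonzero integer of absolute value at most $N$ has at most $K$ positive divisors.

Write $s\lesssim t$ if $s\leq K^{O(1)}t$, and write $E\prec F$ if $E$ is covered by $K^{O(1)}$ translates of $F$. All implied exponents are absolute. The relation $E\prec F$ implies $|E|\lesssim|F|$ and is preserved by dilation and by reduction modulo an integer. A bounded number of such relations can be chained or added. Our goal is $Q\lesssim1$.

\medskip\noindent{\em Step 1: many dilates are comparable.}
Let $D=Z-Z$, a symmetric set containing $0$. The Pl\"unnecke--Ruzsa inequality gives $|D|\leq K^2n$ and $|D+D+Z|\leq K^5n$. By the covering lemma, each of $X$, $Y$, $Z$, and $D+D$ is $\prec D$. For $x\in X$, put
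\[U_x=xY+\lambda Z,\qquad V_x=xD+\lambda D.\]
Then $V_x$ is symmetric, $U_x\prec V_x$, $V_x+V_x\prec V_x$, and $|V_x|\lesssim n^2$.

If $xy+\lambda z=xy'+\lambda z'$ with $y,y'\in Y$ and $z,z'\in Z$, then $|y-y'|\leq\lambda N/x\leq K^2$. Hence $|U_x|\gtrsim n^2$. All the $U_x$ lie in $X*Y+\lambda Z$, so Cauchy--Schwarz gives
\[\sum_{x,x'\in X}|U_x\cap U_{x'}|\geq\frac{(\sum_x|U_x|)^2}{Kn^2}\gtrsim n^4.\]
Each term is at most $n^2$. Hence there are $x_0\in X$ and $X_1\subseteq X$, with $|X_1|\gtrsim n$, such that $|U_x\cap U_{x_0}|\gtrsim n^2$ for all $x\in X_1$.

Let $x\in X_1$ and $F=U_x\cap U_{x_0}$. Then $|V_x+F|\lesssim|V_x|\lesssim|F|$, so $V_x\prec F-F\prec V_{x_0}$. In the same way $V_{x_0}\prec V_x$. Therefore
\begin{equation}\label{eq:comm}
V_x\prec V_a\qquad\text{for all }x,a\in X_1.
\end{equation}
We may assume that $|X_1|\geq2$, since otherwise $Q\leq n\lesssim1$.

\medskip\noindent{\em Step 2: reduction modulo $a$ or $a+\lambda$.}
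Let $a\in X_1$ and $m\in\{a,a+\lambda\}$. Modulo $m$ we have $V_a\subseteq\lambda(D+D)\prec\lambda D$. By \eqref{eq:comm}, $xD\prec\lambda D$ modulo $m$ for every $x\in X_1$. Induction on $r$ then gives $x_1\cdots x_rD\prec\lambda^rD$ modulo $m$, for $1\leq r\leq5$ and $x_1,\dots,x_r\in X_1$.

For $1\leq r\leq5$, call an integer a {\em form of degree $r$} if it is a sum of at most $96$ terms $\pm x_1\cdots x_r$ with all $x_i\in X_1$. If $u$ and $v$ are forms of the same degree $r$, then $vX+uX\prec vD+uD\prec\lambda^rD$ modulo $m$. Thus
\begin{equation}\label{eq:forms}
|(vX+uX)\bmod m|\lesssim n.
\end{equation}
Call a positive integer {\em simple} if it equals $u/v$ for two forms of the same degree with $v\neq0$.

\medskip\noindent{\em Step 3: moduli without a large popular divisor.}
Put $M=\lfloor nQ^{1/4}\rfloor$ and $G=N/M$. We find $\tau\in\{0,\lambda\}$ and a set $X_2\subseteq X_1$, of size $n_2$, such that
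\begin{equation}\label{eq:beta}
n_2\gtrsim nQ^{-1/6}\qquad\text{and}\qquad\beta+1\lesssim Q^{-1/6}n_2^2/n,
\end{equation}
where $\beta$ is the maximum over integers $g>G$ of $|\{a\in X_2\mid g\text{ divides }a+\tau\}|$.

If no $g>G$ divides more than $Q^{-1/6}|X_1|$ elements of $X_1$, take $\tau=0$ and $X_2=X_1$. Then $n_2\gtrsim n$ and $\beta+1\leq2nQ^{-1/6}$, so \eqref{eq:beta} holds.

Otherwise let $g_0>G$ divide more than $Q^{-1/6}|X_1|$ elements of $X_1$. Let $X_2$ consist of these elements, and take $\tau=\lambda$. If $g>G$ divides $a+\lambda$ for some $a\in X_2$, then $\gcd(g,g_0)$ divides $\lambda$. All such $a$ are congruent modulo $\mathrm{lcm}(g,g_0)\geq G^2/K$. Since $Q\leq n$ and $Q\leq N/n$,
\[\beta+1\leq\frac{KN}{G^2}+2\leq\frac{Kn^2Q^{1/2}}{N}+2\lesssim nQ^{-1/2}.\]
Together with $n_2\gtrsim nQ^{-1/6}$, this gives \eqref{eq:beta}.

\medskip\noindent{\em Step 4: cancelling denominators.}
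We show that for each simple $\xi$ there is a set $X^\xi\subseteq X_2$ with $|X^\xi|\geq n_2/K$ and
\begin{equation}\label{eq:simple}
|(X^\xi+\xi X^\xi)\bmod(a+\tau)|\lesssim n\qquad\text{for all }a\in X^\xi.
\end{equation}
Write $\xi=u/v$ as in Step 2, and note that $|v|\leq N^6$. Classify the $a\in X_2$ by the largest divisor of $a+\tau$ that is composed of primes dividing $v$. There are at most $K$ classes. Let $X^\xi$ be a largest class, and let $g$ be its divisor.

For $a\in X^\xi$ we have $a+\tau=gm'$, where $m'$ is coprime to $v$ and to $g$. For $x,y\in X^\xi$, the residue of $x+\xi y$ modulo $g$ is always $-\tau(1+\xi)$. Its residue modulo $m'$ is determined by the residue of $v(x+\xi y)=vx+uy$ modulo $a+\tau$. So \eqref{eq:simple} follows from \eqref{eq:forms} and the Chinese remainder theorem.

\medskip\noindent{\em Step 5: either $Q\lesssim1$ or all of $1,\dots,M$ are simple.}
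Let $J=\lceil n^{1/2}\rceil$, and let $\mathcal{R}$ be the set of quotients $p'/p$ with $p,p'\in X_1-X_1$ and $p\neq0$. Then $0\in\mathcal{R}$.

Suppose that some $j\in\{1,\dots,J\}$ is not in $\mathcal{R}$, and take the least one. Writing $j-1=p'/p$, we see that $j=(p+p')/p$ is simple. Since $j\notin\mathcal{R}$, the numbers $x+jy$ with $x,y\in X^j$ are distinct. They lie in $[1,(J+1)N]$, and each modulus in \eqref{eq:simple} is at least $N/K$. So a residue class contains $\lesssim J$ of them, and \eqref{eq:simple} gives $n_2^2/J\lesssim n$. As $n_2\gtrsim n^{5/6}$, we obtain $n^{7/6}\lesssim n$. Then $Q\leq n\lesssim1$, and we are done.

We may therefore assume that $0,1,\dots,J\in\mathcal{R}$. Since $M\leq n^{5/4}<J^3$, each $\xi\in\{1,\dots,M\}$ equals $j_0+j_1J+j_2J^2$ with integers $0\leq j_i<J$. Writing $j_i=p_i'/p_i$ and $J=p'/p$, we get
\[\xi=\frac{p_0'p_1p_2p^2+p_0p_1'p_2pp'+p_0p_1p_2'(p')^2}{p_0p_1p_2p^2}.\]
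A product of five differences expands into $32$ terms, so $\xi$ is simple.

\medskip\noindent{\em Step 6: counting.}
For $1\leq\xi\leq M$, let $T_\xi$ be the number of $(a,x,x',y,y')\in X_2^5$ satisfying
\begin{equation}\label{eq:cong}
x+\xi y\equiv x'+\xi y'\pmod{a+\tau}.
\end{equation}
Restricting all five variables to $X^\xi$ and using \eqref{eq:simple} and Cauchy--Schwarz, we get $T_\xi\gtrsim n_2^5/n$.

Call a tuple {\em bad} if $y=y'$ or $\gcd(a+\tau,y-y')>G$, and {\em good} otherwise. A nonzero $y-y'$ has at most $K$ positive divisors, so at most $n_2^2(1+K\beta)$ triples $(a,y,y')$ occur in bad tuples. Each triple extends to at most $n_2(K+1)$ solutions of \eqref{eq:cong}, because $x$ determines $x'$ modulo $a+\tau\geq N/K$. By \eqref{eq:beta}, the number of bad solutions is
\[\lesssim n_2^3(\beta+1)\lesssim Q^{-1/6}n_2^5/n\lesssim Q^{-1/6}T_\xi.\]
If for some $\xi$ at least half of the solutions are bad, then $Q\lesssim1$.

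Otherwise each $\xi$ has $\gtrsim n_2^5/n$ good solutions. For a fixed good tuple, \eqref{eq:cong} confines $\xi$ to at most one residue class modulo
\[\frac{a+\tau}{\gcd(a+\tau,y-y')}\geq\frac{N}{KG}=\frac MK.\]
The tuple is thus a solution for at most $K+1$ values of $\xi\leq M$. Summing over $\xi$ gives $Mn_2^5/n\lesssim n_2^5$. Hence $M\lesssim n$, and again $Q\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorem \ref{th:old}, $\Dz(A*B+C)=\alpha+\delta$ with $\delta\geq0$, and we may assume that $0<\alpha<1$. Fix $a_0\in A$, $b_0\in B$, and $\epsilon\in(0,1)$. Put $\lambda=a_0b_0$ and $N=\lambda M_i$, where $(M_i)$ is the sequence in the definition of synchronization and $i\to\infty$.

Each of $A,B,C$ has $N^{\alpha+o(1)}$ elements up to $M_i$, and at most $N^{\alpha(1-\epsilon)+o(1)}$ elements below $N^{1-\epsilon}$. So they have subsets $A',B',C'\subseteq[N^{1-\epsilon},M_i]$ of a common size $n=N^{\alpha+o(1)}$. Let
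\[X=b_0A',\qquad Y=a_0B',\qquad Z=C'.\]
These sets lie in $[N^{1-\epsilon},N]$. Both $X+Z$ and $Y+Z$ are contained in $(A*B+C)_{[1,2N]}$, so they have at most $N^{\alpha+\delta+o(1)}$ elements. Also $X*Y+\lambda Z=\lambda(A'*B'+C')$ has at most
\[|(A*B+C)_{[1,2N^2]}|\leq N^{2\alpha+2\delta+o(1)}\]
elements. For large $i$, Proposition \ref{pr:key} therefore applies with $K=N^{2\delta+\epsilon}$. It gives $\min\{\alpha,1-\alpha\}\leq C_0(2\delta+\epsilon)$. Letting $\epsilon\to0$ proves the theorem with $c_0=1/(2C_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Let $K=N^\epsilon|A*A+A|/n^2$. Then $K\geq N^\epsilon$ by \eqref{eq:shakan}. In the notation of Proposition \ref{pr:key}, we must show that $\min\{n,N/n\}\lesssim1$.

By Cauchy--Schwarz, $xy+z=x'y'+z'$ has at least $n^4/K$ solutions in $A$. Fix an $x'$ that occurs in at least $n^3/K$ of them. For $|h|<N$, let $\nu(h)$ count the $(x,y,y')\in A^3$ with $xy-x'y'=h$, and let $r(h)$ count the $(z,z')\in A^2$ with $z'-z=h$. Then $\sum_h\nu(h)r(h)\geq n^3/K$.

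Since $x'\geq N$, each $(x,y)$ allows at most two values of $y'$, so $\sum_h\nu(h)\leq2n^2$. The divisor bound gives $\nu(h)\leq Kn$. Hence $\sum_h\nu(h)^2\leq2Kn^3$, and Cauchy--Schwarz yields $\sum_hr(h)^2\geq n^3/(2K^3)$.

The Balog--Szemer\'edi--Gowers theorem now gives $A'\subseteq A$ with $|A'|\gtrsim n$ and $|A'+A'|\lesssim|A'|$. Also $|A'*A'+A'|\lesssim|A'|^2$. Apply Proposition \ref{pr:key} with $X=Y=Z=A'$ and $\lambda=1$, replacing $N$ by $2N$ and $K$ by a fixed power of $K$. We get $\min\{|A'|,2N/|A'|\}\lesssim1$, and so $\min\{n,N/n\}\lesssim1$.
\end{proof}

\section{Appendix -- Zeta-Dimension Near $1$}

Here $s\ll t$ means $s=O(t)$ with an absolute constant. On $\R$ we use the Fourier transform $\hat f(\eta)=\int f(t)e(-\eta t)\,dt$.

\begin{proof}[Proof of Theorem \ref{th:dense}]
Let $A$ be a set of $n$ integers in $[N,2N)$, and let $S=A*A+A$. By \eqref{eq:shakan} we may assume that $n\geq N^{3/4}$. Put $L=\lceil N^{3/2}/n\rceil\leq N$, and partition $\Z$ into {\em blocks} of $L$ consecutive integers.

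\medskip\noindent{\em Step 1: choosing a density level.}
For $s\in S$, let $W(s)=\lfloor\log|S\cap I|\rfloor$, where $I$ is the block containing $s$. Then $0\leq W(s)\leq\ell-1$, where $\ell=1+\lfloor\log L\rfloor$.

Let $x,b,c,a',b'$ be independent uniform elements of $A$. The variables $W(xb+c)$ and $W(a'b'+x)$ have the same distribution. Their difference is an integer with mean $0$ that never exceeds $\ell-1$, so it is nonnegative with probability at least $1/\ell$. We can therefore fix $c\in A$ and $k$ such that
\[\Pr[\,W(xb+c)=k\text{ and }W(a'b'+x)\leq k\,]\geq\ell^{-2}.\]
Define
\[P=\{t\in A*A\mid W(t+c)=k\},\qquad S'=\{s\in S\mid W(s)\leq k\},\]
and, for $x\in\Z$, let $\psi(x)=\Pr[a'b'+x\in S']$. Then
\begin{equation}\label{eq:count}
\frac1n\sum_{b\in A}\sum_{x\in A}\psi(x)1_P(xb)\geq\frac{n}{\ell^2}.
\end{equation}
Each block contains fewer than $2^{k+1}$ points of $S'$, so
\begin{equation}\label{eq:local}
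\sum_{x\in I}\psi(x)\ll2^k\qquad\text{for every interval $I$ of length $L$.}
\end{equation}

Choose $t_1,\dots,t_R\in P$ so that each block meeting $P+c$ contains exactly one $t_i+c$. Let $A_0$ be a largest intersection of $A$ with a block, and let $\mu=|A_0|$. We have
\begin{equation}\label{eq:R}
2^kR\leq|S|,\qquad\mu R\leq2|S|,\qquad\mu\gg nL/N.
\end{equation}
The first inequality holds because each of the $R$ blocks contains at least $2^k$ points of $S$. The second holds because the sets $t_i+A_0$ lie in $S$ and no integer belongs to three of them. The third holds because $A$ meets $O(N/L)$ blocks.

\medskip\noindent{\em Step 2: smoothing.}
Fix a Schwartz function $w\geq0$ such that $w\geq1$ on $[-2,2]$ and $\hat w$ is supported in $[-1,1]$. Put
\[g(t)=\sum_{i=1}^Rw\left(\frac{t-t_i}{L}\right),\qquad
\Lambda(f)=\frac1n\sum_{b\in A}\sum_{x\in\Z}w(x/N)\psi(x)f(xb).\]
Then $g\geq1_P$, so $\Lambda(g)\geq n/\ell^2$ by \eqref{eq:count}. An interval of length $L$ contains $O(1)$ of the $t_i$, so $g\ll1$ and
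\[\int g^2\ll\int g\ll RL.\]
Also $\hat g$ is supported in $[-1/L,1/L]$.

Fix a Schwartz function $\rho$ with $0\leq\hat\rho\leq1$ and $\hat\rho=1$ on $[-1,1]$. Write $g=g_0+g_1$, where
\[g_0(y)=\frac1{NL}\int g(t)\,\rho\left(\frac{y-t}{NL}\right)dt.\]
Then $|\hat g_1|\leq|\hat g|$, and $\hat g_1$ is supported in $\Omega=\{\eta\mid1/(NL)\leq|\eta|\leq1/L\}$.

\medskip\noindent{\em Step 3: low frequencies.}
For $b\geq N$ we have $|\rho((xb-t)/(NL))|\ll(1+|x-t/b|/L)^{-2}$. Summing over $x$ by \eqref{eq:local}, and then using \eqref{eq:R}, we obtain
\begin{equation}\label{eq:low}
|\Lambda(g_0)|\ll\frac{2^k}{NL}\int g\ll\frac{2^kR}{N}\leq\frac{|S|}{N}.
\end{equation}

\medskip\noindent{\em Step 4: high frequencies.}
The function $\psi$ has finite support in $\Z$. Write $\psi(x)=\int_0^1\hat\psi(\theta)e(\theta x)\,d\theta$. By the divisor bound, the distribution of $a'b'$ has $\ell^2$ norm at most $N^{o(1)}/n$. Since $\psi$ is the correlation of this distribution with $1_{S'}$, Cauchy--Schwarz and Parseval give
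\begin{equation}\label{eq:psi}
\int_0^1|\hat\psi(\theta)|\,d\theta\leq N^{o(1)}\frac{|S|^{1/2}}{n}.
\end{equation}

Fix $\theta\in[0,1]$, and let $r(\eta)$ be the number of pairs $(b,j)\in A\times\Z$ with
\begin{equation}\label{eq:res}
|\theta+\eta b-j|\leq1/N.
\end{equation}
Poisson summation gives $\sum_xw(x/N)e(yx)=N\sum_j\hat w(N(j-y))$. By Fourier inversion for $g_1$, followed by Cauchy--Schwarz and Plancherel,
\begin{equation}\label{eq:theta}
\left|\frac1n\sum_{b\in A}\sum_{x\in\Z}w(x/N)e(\theta x)g_1(xb)\right|
\ll\frac Nn\int_\Omega|\hat g|\,r
\ll\frac Nn(RL)^{1/2}\left(\int_\Omega r^2\right)^{1/2}.
\end{equation}

\begin{claim}
Uniformly in $\theta$, we have $\int_\Omega r^2\ll\mu n/N^2+N^{o(1)}/L$.
\end{claim}

To prove the claim, note that a fixed pair $(b,j)$ satisfies \eqref{eq:res} on an $\eta$-interval of length at most $2/N^2$.

First consider the $\eta\in\Omega$ with $|\eta|\leq4/N$. Here \eqref{eq:res} forces $|j|\leq10$, so the integral of $r$ over this range is $O(n/N^2)$. For fixed $\eta$ and $j$, the number $b$ lies in an interval of length $2/(N|\eta|)\leq2L$, so $r(\eta)\ll\mu$. This range contributes $O(\mu n/N^2)$.

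Now consider $4/N<|\eta|\leq1/L$. Here \eqref{eq:res} forces $|j|\ll N/L$ and $|j-\theta|\geq3$. If $(b,j)$ and $(b+h,j+l)$ both satisfy \eqref{eq:res} for the same $\eta$, then $|h|<N$, and eliminating $\eta$ gives
\[|(j-\theta)h-lb|\leq4.\]
If $l=0$, then $|h|\leq1$, which leaves $O(N^2/L)$ quadruples $(b,j,h,l)$. If $l\neq0$, then each of the $O(N^2/L)$ choices of $(j,h)$ leaves at most nine values for the nonzero integer $lb=O(N^2)$. By the divisor bound, it leaves $N^{o(1)}$ choices of $(l,b)$. Each quadruple contributes at most $2/N^2$ to the integral, so this range contributes at most $N^{o(1)}/L$. The claim follows.

Combining \eqref{eq:psi}, \eqref{eq:theta}, the claim, and \eqref{eq:R}, we get
\begin{align*}
|\Lambda(g_1)|&\leq N^{o(1)}\frac{N|S|^{1/2}}{n^2}\left(\mu R\,\frac{Ln}{N^2}+R\right)^{1/2}\\
&\leq N^{o(1)}\frac{N|S|}{n^2}\left(\frac{Ln}{N^2}+\frac{N}{nL}\right)^{1/2}
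\leq N^{3/4+o(1)}\frac{|S|}{n^2}.
\end{align*}
Together with \eqref{eq:low} and $\Lambda(g)\geq n/\ell^2$, this gives
\[n\leq N^{o(1)}|S|\left(\frac1N+\frac{N^{3/4}}{n^2}\right),\]
which is the first assertion of the theorem.

For the second assertion we may assume that $\alpha>0$. By \eqref{eq:cahen}, there is a sequence of $N\to\infty$ along which $A'=A_{[N,2N)}$ has $N^{\alpha+o(1)}$ elements. Since $A'*A'+A'\subseteq[1,6N^2]$, the first assertion and \eqref{eq:cahen} give $\Dz(A*A+A)\geq\frac12\min\{1+\alpha,3\alpha-\frac34\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tight}]
The hypothesis says that $\min\{3\alpha,1+\alpha\}\leq2\gamma$ and $\gamma\leq\min\{2\alpha,1\}$. In particular, $\alpha\leq\gamma$. Let $N_i$ and $I_i$ be as in Example \ref{ex:int}. For odd $i$, put $F_i=I_i$. For even $i$, put
\[h_i=\lfloor N_i^{\gamma/2}\rfloor,\qquad H_i=\{0,\dots,h_i-1\},\qquad F_i=N_i+(H_i\cup h_iH_i).\]
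Let $A=\{1\}\cup\bigcup_iF_i$. Each $F_i$ lies in $[N_i,2N_i]$ and has at most $2N_i^\alpha$ elements, and $|F_i|\geq N_i^\alpha$ for odd $i$. Hence $\Dz(A)=\alpha$.

Since $1\in A$, the set $A*A+A$ contains $F_i+F_i$. For even $i$ this supplies at least $h_i^2$ integers up to $4N_i$, so $\Dz(A*A+A)\geq\gamma$.

For the upper bound, consider the numbers $ab+c$ with $a,b,c\in A$ and $\max\{a,b,c\}\in F_i$. The elements of $A$ below $F_i$ are $N_i^{o(1)}$ in both size and number.

Suppose that at most one of $a,b$ is in $F_i$. Then $ab+c\geq N_i$, and $ab+c$ lies in one of $N_i^{o(1)}$ sets of the form $uF_i+F_i$, $uF_i+v$, or $uv+F_i$, where $u,v\in A$ lie below $F_i$. For odd $i$ each such set lies in an interval of length $N_i^{\alpha+o(1)}$. For even $i$ each has at most $|F_i|^2\leq4N_i^\gamma$ elements. So this case gives at most $N_i^{\gamma+o(1)}$ numbers.

Suppose that $a,b\in F_i$. Then $ab+c\geq N_i^2$, and there are at most $N_i^{o(1)}|F_i|^3$ such numbers. For even $i$ this is at most $N_i^{3\gamma/2+o(1)}$. For odd $i$ it is $N_i^{3\alpha+o(1)}$, and the numbers also lie in an interval of length $O(N_i^{1+\alpha})$. So this case gives at most $N_i^{2\gamma+o(1)}$ numbers.

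For $s>\gamma$ it follows that
\[\zeta_{A*A+A}(s)\leq1+\sum_i\left(N_i^{\gamma-s+o(1)}+N_i^{2\gamma-2s+o(1)}\right)<\infty.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:exact}]
For $\alpha\geq7/8$, the lower bound in Theorem \ref{th:dense} is $(1+\alpha)/2$, and the range in Theorem \ref{th:tight} is $[(1+\alpha)/2,1]$. No subset of $\Z^+$ has zeta-dimension above $1$.
\end{proof}

\section{Appendix -- Zeta-Dimension and Circuits}

\begin{proof}[Proof of Theorem \ref{th:circuit}]
The value of each gate contains a set $\lambda A+\mu$ with integers $\lambda\geq1$ and $\mu\geq0$. This follows by induction, by fixing one element of the second operand at each gate.

If a $*$ gate feeds a $+$ gate, then the value of the latter contains $A_1*A_2+A_3$ for three sets $A_j$ of this form. They are synchronized at dimension $\alpha$, so Theorem \ref{th:main} gives the required bound at that gate. By Theorem \ref{th:old}, zeta-dimension does not decrease along a path to the output.

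If no $*$ gate feeds a $+$ gate, then $\Gamma(A)$ is a pointwise product of one or more iterated sumsets of $A$. For the set $A=\bigcup_iI_i$ of Example \ref{ex:int}, each factor has zeta-dimension $\alpha$. By Theorem \ref{th:old}, so does their product.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:01}]
Let $\sigma$ be the supremum, and assume that $\sigma>0$. If $A\in\mathcal{C}$, then $A*A+A\in\mathcal{C}$. Applying \eqref{eq:main} to members of $\mathcal{C}$ whose zeta-dimensions tend to $\sigma$, we get $\sigma\geq\sigma+c_0\min\{\sigma,1-\sigma\}$. Hence $\sigma=1$.
\end{proof}

\end{document}
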